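# Sharp moment conditions for minimum description length segmentation when fitted ARMA roots may approach the unit circle

Claude

*Autonomous unpublished manuscript*

**Abstract:** Davis and Yau (2013) proved that minimum description length (MDL) segmentation of a piecewise ARMA series is weakly consistent under more than four moments and strongly consistent under more than eight. They keep the fitted roots at a fixed distance from the unit circle. This paper lets that margin shrink or vanish. The true pieces remain fixed, causal and invertible, with iid innovations having more than four moments. Fitted orders are bounded, and fitted segments have length at least a fixed fraction of the sample size $n$. We show that weak consistency persists. Strong consistency is decided by the breaks at which the mean changes and the ratio of the old to the new spectral density has average less than one. For a margin $n^{-a}$, $0<a\le 1/2$, it holds if the innovations before every such break have a moment of order above $4/(1-a)$. If before one such break they lack a moment of some order below $4/(1-a)$, then almost surely the number of breaks is overestimated infinitely often, provided that the search has room for one more AR and MA term and two more breaks in each piece. With no margin the threshold is eight.

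**AMS 2000 subject classifications:** Primary 62M10; secondary 60F15.

**Keywords and phrases:** ARMA, minimum description length, multiple change points, root cancellation, strong consistency.

## 1. Introduction

A common way to describe a non-stationary time series is to cut it into stationary pieces. Davis, Lee and Rodriguez-Yam [3, 4] proposed choosing the cuts, the model orders and the parameters together, by minimizing a description length. Davis and Yau [5] proved the consistency of this procedure for general likelihoods. For ARMA pieces, their Proposition 4 gives weak consistency when the innovations have more than four moments, and strong consistency when they have more than eight.

That proposition keeps the roots of all fitted polynomials at a fixed distance from the unit circle. The margin must be smaller than that of the true model, which is unknown, so it is natural to let it shrink or to drop it. Restrictions of this kind go back to Hannan [8]. Without them, overfitted ARMA likelihood ratios behave irregularly even for stationary data [9, 17], and fitted roots do reach the unit circle in practice [18]. Other consistency results for segmentation treat pure autoregressions [2] or fixed compact parameter sets [1, 12]. We know of none that allows fitted moving average roots to approach the circle, and of no lower bound for the moment condition in [5].

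In this paper we find how many moments are needed when the margin shrinks. Assume that all innovations have more than four moments. Call a break *critical* if the mean changes there and the ratio of the old to the new spectral density has average less than one. A simultaneous change in level and increase in scale is an example. With no margin, both consistency statements of [5] remain true, and the eighth moment matters only before critical breaks. There the exponent eight cannot be lowered: if a moment of smaller order is infinite, and the search has room to overfit, MDL almost surely reports too many breaks infinitely often. For a margin $n^{-a}$ with $0<a\le1/2$, the same holds with $4/(1-a)$ in place of eight. We do not treat the case in which the supremum of the finite moment orders equals the threshold.

The failure comes from the use in [5] of the *observed past*, in which residuals in one segment are computed from the data of earlier segments. An innovation of size $n^{1/\nu}$ shortly before a critical break pulls the estimated break back by about $l=n^{2/\nu}$ steps. The next segment then starts with $l$ observations at the old level. A nearly cancelling pair of roots at distance $n^{-a}$ from $1$ acts as an exponential smoother, which remembers that level. Given weight $x$, the smoother gains about $xl$ in log-likelihood and loses about $x^2n^{1-a}$. The net gain $l^2n^{a-1}$ exceeds any logarithmic penalty when $\nu<4/(1-a)$. Since the loss accumulates along the whole segment, it then pays to switch the smoother off with additional breaks.

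The sensitivity of Gaussian segmentation to outliers [6] and the confusion of level shifts with unit roots [13] are both well known. Here the threshold comes from their interaction. The proofs adapt local entropy bounds for order estimation [7], block small-ball estimates [16], inequalities of Turán type [11], bounds for delayed sums [10] and the Beveridge–Nelson decomposition [14].

Section 2 describes the procedure. Section 3 proves the theorems, and Section 4 gives examples. The supporting propositions are proved in the Appendix.

## 2. Setting and assumptions

All intervals of time are sets of integers. Fix $0=\lambda_0<\dots<\lambda_{m_o+1}=1$, and put $\tau_j=[n\lambda_j]$, $S_j=(\tau_{j-1},\tau_j]$ and $n_j=|S_j|$. As in [5], we observe
$$Y_t=X_{t-\tau_{j-1},j}\quad(t\in S_j),\qquad \Phi_j(B)(X_{i,j}-\mu_j)=\Theta_j(B)Z_{i,j}\quad(i\in\mathbb Z),\tag{2.1}$$
where $B$ is the lag operator and the stationary series $\{X_{i,j}\}_i$ do not depend on $n$. Almost sure statements refer to this construction.

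**Assumption 1.** The sequences $\{Z_{i,j}\}_i$ are independent. Each is iid with mean zero, variance $\sigma_j^2>0$ and
$$\nu_j:=\sup\{\nu:E|Z_{1,j}|^\nu<\infty\}\in(4,\infty].$$
The real polynomials $\Phi_j,\Theta_j$ have constant term one, degrees $p_j,q_j$, no common zero and no zero in $|z|\le1$. The parameters $\theta_j=(\mu_j,\sigma_j^2,\Phi_j,\Theta_j)$ satisfy $\theta_j\ne\theta_{j+1}$.

Let $\mathcal P_n(p,q)$ be the set of $\theta=(\mu,\sigma^2,\Phi,\Theta)$ such that $|\mu|\le K$, $1/K\le\sigma^2\le K$, and $\Phi,\Theta$ are real polynomials with constant term one, degrees at most $p,q$, and no zero in $|z|<1+\delta_n$. We call $\delta_n\ge0$ the *margin*.

For a power series $b(z)=\sum b_kz^k$ and a sequence $x_1,x_2,\ldots$, write $(b*x)_t=\sum_{k=0}^{t-1}b_kx_{t-k}$. Put $\Pi=\Phi/\Theta$ and $\Pi_j=\Phi_j/\Theta_j$. The residuals from the observed past, and the negative Gaussian log-likelihood of an interval $I$, are
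$$e(\theta)=\Pi*(Y-\mu),\qquad \ell_I(\theta)=\frac12\sum_{t\in I}\Big(\log\sigma^2+\frac{e_t(\theta)^2}{\sigma^2}\Big).$$
A candidate model is a partition of $(0,n]$ into $m+1$ intervals $I$ of length at least $\epsilon_\lambda n$, with orders $0\le p_I,q_I\le\bar p$ and parameters $\theta_I\in\mathcal P_n(p_I,q_I)$. The constants $K$, $\bar p$ and $\epsilon_\lambda>0$ are fixed. The estimator is any measurable minimizer of
$$\mathrm{MDL}=\log^+m+(m+1)\log n+\sum_I\Big(\log^+p_I+\log^+q_I+\frac{p_I+q_I+2}{2}\log|I|+\ell_I(\theta_I)\Big).$$
We denote its number of breaks by $\hat m$ and its parameters by $\hat\theta_I$. It is *weakly* (*strongly*) *consistent* if $\hat m$, the relative break locations, the orders and the parameters converge to their true values in probability (almost surely).

**Assumption 2($a$),** for $0<a\le1/2$. For all $j$, we have $|\mu_j|\le K$, $1/K\le\sigma_j^2\le K$, $\max(p_j,q_j)\le\bar p$ and $\lambda_j-\lambda_{j-1}>\epsilon_\lambda$. If $a<1/2$, then $\delta_n=n^{-a}$. If $a=1/2$, then $0\le\delta_n\le n^{-1/2}$.

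Thus a search with no margin corresponds to $a=1/2$. The next assumption is used only for the lower bound.

**Assumption 3.** For all $j$, we have $\max(p_j,q_j)<\bar p$ and $\lambda_j-\lambda_{j-1}>3\epsilon_\lambda$.

For $1\le j\le m_o$, the average ratio of the spectral densities of pieces $j$ and $j+1$ is
$$\chi_j=\frac{\sigma_j^2}{\sigma_{j+1}^2}\cdot\frac1{2\pi}\int_{-\pi}^{\pi}\Big|\frac{\Pi_{j+1}(e^{ix})}{\Pi_j(e^{ix})}\Big|^2dx .\tag{2.2}$$
The $j$-th break is **critical** if $\mu_j\ne\mu_{j+1}$ and $\chi_j<1$.

## 3. Main results

We first state three propositions on the likelihood. Theorem 1 then locates the breaks, Theorem 2 proves consistency, and Theorem 3 gives the matching lower bound. Assumptions 1 and 2($a$) are in force throughout.

Fix $\kappa\in(4,\min_j\nu_j)$ and $w\in(2/\kappa,1/2)$, and put
$$H=n^{1/\kappa},\qquad L=\lceil n^w\rceil,\qquad \omega_n=L^{1/2}n^{-1/4},\qquad \beta=(1-a)/2\in[1/4,1/2).$$
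Both $H^2/L$ and $\omega_n$ decay as powers of $n$.

We write $U\prec V$ if, almost surely, for every $\eta>0$ we have $U\le n^\eta V$ for all large $n$, uniformly in the parameters and intervals involved. A term whose absolute value is $\prec V$ is written $O_\prec(V)$. Positive constants $c,C$ may change from line to line. They may depend on the model and the sample path, but not on $n$ or $\theta$. An interval is *long* if its length is at least $c_0n$, where $c_0>0$ is fixed and as small as we wish. We use the notation
$$\langle x,y\rangle_J=\sum_{t\in J}x_ty_t,\qquad \|x\|_J^2=\sum_{t\in J}|x_t|^2,\qquad \|b\|^2=\sum_{k\ge0}(1-1/n)^{2k}b_k^2 .$$

Let $M_t=EY_t$ and $\tilde Y=Y-M$. Given a reference piece $j$ and a parameter $\theta$, set $h=\Pi-\Pi_j$. Then
$$\begin{aligned}e(\theta_j)&=\Pi_j*\tilde Y+f,& f&=\Pi_j*(M-\mu_j),\\ u:=e(\theta)-e(\theta_j)&=h*\tilde Y+g,& g&=h*(M-\mu)+(\mu_j-\mu)\,\Pi_j*1.\end{aligned}\tag{3.1}$$
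Since $M$ is a step function and the coefficients of $\Pi_j$ decay geometrically,
$$\sum_{t\le n}|f_t-\bar f_t|\le C,\qquad\text{where }\bar f=\Pi_j(1)(M-\mu_j).\tag{3.2}$$
Define the gain of $\theta$ over $\theta_j$, and a measure of their distance, by
$$\Gamma_J(\theta)=\ell_J(\theta_j)-\ell_J(\theta),\qquad R_J(\theta)^2=1+|J|(\sigma^2-\sigma_j^2)^2+\|u\|_J^2 .$$

**Proposition 1.** *The following hold uniformly in $\theta\in\mathcal P_n(\bar p,\bar p)$ and intervals $J\subset S_j$, with $R=R_J(\theta)$.*

*(i) We have $cR^2-O_\prec(H^2)\le-\Gamma_J(\theta)\le CR^2+O_\prec(H^2)$. If $J$ is long, $H^2$ may be replaced by $1$.*

*(ii) If $J$ is long, then $\sqrt n\|h\|+\|g\|_J\prec R$. Moreover, for $t\in[1,n]$ within distance $L$ of $J$ and $1\le y\le n^{a/4}$,*
$$|g_t|\prec n^{-\beta}\big(R/y+y\sqrt n\|h\|\big),\qquad |g_t|\prec n^{-\beta}R,\qquad |u_t|\prec n^{-1/4}R.\tag{3.3}$$

*(iii) If $J$ is long and $W\subset[1,n]$ is an interval of at most $L$ points, all within distance $L$ of $J$, then*
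$$\Gamma_W(\theta)=-\sigma^{-2}\langle f,g\rangle_W+O_\prec(\omega_nR^2).$$

Part (iii) isolates the effect of a misplaced break. The next proposition bounds the gain from overfitting inside one piece.

**Proposition 2.** *Let $\theta\in\mathcal P_n(p,q)$ with $p,q\le\bar p$.*

*(i) If $\|h\|$ is sufficiently small, then $p\ge p_j$ and $q\ge q_j$. If $(p,q)=(p_j,q_j)$ and $\|h\|\to0$, then $(\Phi,\Theta)\to(\Phi_j,\Theta_j)$.*

*(ii) For each $\zeta>0$ there is an $\eta>0$ such that, almost surely for all large $n$,*
$$\Gamma_J(\theta)\le\Big(\frac{p+q-p_j-q_j}4+\mathbf 1\{s>\tau_{j-1}\}+\zeta\Big)\log n$$
*for all long $J=(s,s']\subset S_j$ and all such $\theta$ with $R_J(\theta)\le n^\eta$.*

For $|s-\tau_j|\le L$, the cost of moving the $j$-th break to $s$ under the true parameters is
$$\Delta_j(s)=\begin{cases}\ell_{(s,\tau_j]}(\theta_{j+1})-\ell_{(s,\tau_j]}(\theta_j),&s\le\tau_j,\\ \ell_{(\tau_j,s]}(\theta_j)-\ell_{(\tau_j,s]}(\theta_{j+1}),&s>\tau_j.\end{cases}$$
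Put $\Delta_j^*=\Delta_j-\min\Delta_j$. Since $\Delta_j(\tau_j)=0$, we have $\Delta_j^*\ge\max(\Delta_j,0)$.

**Proposition 3.** *Let $s$ range over $|s-\tau_j|\le L$.*

*(i) We have $\Delta_j(s)\ge c|s-\tau_j|-U_n$, where $U_n=O_p(1)$ and $0\le U_n\prec n^{2/\nu_j}$.*

*(ii) If $\chi_j\ge1$, then $\Delta_j^*(s)\ge c|s-\tau_j|-O_\prec(n^{1/\nu_j})$.*

*(iii) If $\chi_j<1$, $\nu_j<\infty$ and $\eta>0$, then almost surely there are infinitely many $n$ for which*
$$\Delta_j^*(s)\ge n^{2/\nu_j-\eta}\qquad\text{for all }s\ge\tau_j-n^{2/\nu_j-\eta}.$$

**Theorem 1.** *Under Assumptions 1 and 2($a$), almost surely for all large $n$, each true break $\tau_j$ has exactly one estimated break $\hat\tau_j$ with $|\hat\tau_j-\tau_j|<L$. In particular, $\hat m\ge m_o$. Put*
$$\Lambda=1+\max\{|\hat\tau_j-\tau_j|:\mu_j\ne\mu_{j+1}\},$$
*with empty maxima equal to zero. Then $\Lambda=O_p(n^\eta)$ for every $\eta>0$, and*
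$$\Lambda\prec H+\max_{j\ \mathrm{critical}}n^{2/\nu_j}.\tag{3.4}$$

*Proof.* The true model is a candidate for large $n$, so
$$\sum_I\ell_I(\hat\theta_I)-\sum_j\ell_{S_j}(\theta_j)\le C\log n .$$
Split the left side over the boundedly many nonempty sets $I\cap S_i$. Proposition 1(i) gives
$$R_{I\cap S_i}(\hat\theta_I)\prec H\tag{3.5}$$
for each of them, with reference piece $i$.

Every estimated segment $I$ has a long intersection with some $S_j$. Suppose that $I$ also contains the interval $W$ of $L$ points immediately before or after $S_j$, say $W\subset S_i$. By (3.5) and Proposition 1(i),
$$|\ell_W(\hat\theta_I)-\ell_W(\theta_i)|\prec H^2 .$$
By (3.5) and Proposition 1(ii) and (iii),
$$|\ell_W(\hat\theta_I)-\ell_W(\theta_j)|\prec LHn^{-1/4}+H^2 .$$
Hence $\ell_W(\theta_j)-\ell_W(\theta_i)=o(L)$, contrary to Proposition 3(i). So $I$ extends fewer than $L$ points beyond $S_j$ on each side. Applying this to the segment containing a given true break yields an estimated break at distance less than $L$. It is unique by the spacing constraint.

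Set $\hat\tau_0=0$ and $\hat\tau_{m_o+1}=n$. Give each estimated segment $I\subset(\hat\tau_{j-1},\hat\tau_j]$ the reference piece $j$. Let $J$ be obtained from $I$ by moving an endpoint equal to $\hat\tau_{j-1}$ or $\hat\tau_j$ to $\tau_{j-1}$ or $\tau_j$, respectively. Then $J$ is a long subinterval of $S_j$. The symmetric difference of $I$ and $J$ consists of at most two intervals of length less than $L$, on which $\sum|f_t|\le C\Lambda$ by (3.2).

Write $R=R_J(\theta)$, and let $g^*$ be the maximum of $|g_t|$ within distance $L$ of $J$. Proposition 1 gives, uniformly in $\theta$,
$$|\Gamma_I(\theta)-\Gamma_J(\theta)|\prec\Lambda g^*+\omega_nR^2,\qquad \Gamma_I(\theta)\le-cR^2+O_\prec(1+\Lambda g^*).\tag{3.6}$$
As $g^*\prec n^{-\beta}R$, it follows that
$$\Gamma_I(\theta)\le-cR^2+O_\prec(1+\Lambda^2n^{-2\beta}).\tag{3.7}$$

Now observe that
$$\sum_I\ell_I(\hat\theta_I)=\sum_j\ell_{S_j}(\theta_j)+\sum_j\Delta_j(\hat\tau_j)-\sum_I\Gamma_I(\hat\theta_I).$$
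Compare the estimator with the candidate that has the true orders and parameters and has its breaks at minimizers of the $\Delta_j$. Using (3.7), $\Lambda\le L$ and $\beta\ge1/4$, we obtain
$$\sum_j\Delta_j^*(\hat\tau_j)\le\sum_I\Gamma_I(\hat\theta_I)+C\log n\prec1+\omega_n^2\Lambda.\tag{3.8}$$
Apply Proposition 3 at a break that attains the maximum in $\Lambda$, if there is one. The term $\omega_n^2\Lambda$ is absorbed because $\omega_n$ decays as a power of $n$. Part (i) gives $\Lambda=O_p(n^\eta)$. Part (i) at a critical break, or part (ii) at a non-critical one, gives (3.4). □

**Theorem 2.** *Under Assumptions 1 and 2($a$), the MDL estimator is weakly consistent. It is strongly consistent if $\nu_j>4/(1-a)$ for every critical break $j$.*

*Proof.* Note that $4/(1-a)=2/\beta$. By Theorem 1, for every $\beta'\in(0,\beta)$ the event $\{\Lambda\le n^{\beta'}\}$ has probability tending to one. Under the additional moment condition, there is such a $\beta'$ for which the event almost surely occurs for all large $n$. It therefore suffices to prove convergence, on almost every path, along those $n$ for which it occurs.

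Let $I$, $J$ and $j$ be as in the preceding proof. By (3.5) and Proposition 1(ii), the parameter $\hat\theta_I$ has $\|h\|\to0$. Proposition 2(i) shows that its orders are at least $p_j,q_j$. So $\theta_j$ lies in the fitted parameter set, and $\Gamma_I(\hat\theta_I)\ge0$. Now (3.7) gives $R_J(\hat\theta_I)\prec1$, and (3.6) gives
$$\Gamma_I(\hat\theta_I)=\Gamma_J(\hat\theta_I)+o(1).$$

Let $d_I\ge0$ be the number of excess ARMA coefficients in $I$. Let $\iota_I$ be $0$ if $I$ is the first segment in $(\hat\tau_{j-1},\hat\tau_j]$, and $1$ otherwise. Compare the estimator with the candidate that has breaks $\hat\tau_1,\dots,\hat\tau_{m_o}$ and the true orders and parameters. Each additional segment costs at least $2\log n+O(1)$, apart from its excess coefficients. By Proposition 2(ii), the difference of the two MDL values is at least
$$\sum_I\Big[\Big(\frac{d_I}2+2\iota_I\Big)-\Big(\frac{d_I}4+\iota_I+\zeta\Big)\Big]\log n-C.$$
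There are at most $1/\epsilon_\lambda$ terms. With $\zeta=\epsilon_\lambda/8$, the expression is positive for large $n$ unless every $d_I$ and $\iota_I$ vanishes. Hence the number of breaks and all orders are correct.

The relative locations converge by Theorem 1, the variances by $R_J\prec1$, and the polynomials by Proposition 2(i). The last fact implies $\sum_k|h_k|\to0$. Since $\|g\|_J\prec1$ and $(\Pi_j*1)_t\to\Pi_j(1)\ne0$, equation (3.1) shows that the means converge too. □

**Theorem 3.** *Suppose that Assumptions 1, 2($a$) and 3 hold, and that $\nu_j<4/(1-a)$ for some critical break $j$. Then*
$$P(\hat m>m_o\ \text{for infinitely many } n)=1 .$$

*Proof.* Choose the critical break $j$ with the smallest $\nu_j$, and put
$$T=n^{2/\nu_j-\beta},\qquad y=\min(T^{1/3},n^{a/4}).$$
Both are positive powers of $n$. Since $H\le n^\beta$, (3.4) gives $\Lambda\prec Tn^\beta$. Fix $\eta>0$ so small that $n^{2\eta}\le y$ and $n^{\eta}\omega_n\to0$. By (3.8), $\Delta_j^*(\hat\tau_j)=o(Tn^{\beta-\eta})$. Proposition 3(iii) therefore shows that, almost surely,
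$$\tau_j-\hat\tau_j\ge Tn^{\beta-\eta}\tag{3.9}$$
for infinitely many $n$.

Suppose that $\hat m=m_o$ for infinitely many of these $n$, and work along that subsequence. Then $I=(\hat\tau_j,\hat\tau_{j+1}]$ is an estimated segment, its reference piece is $j+1$, and $J=S_{j+1}$. We bound its gain and then construct a much larger one.

*Step 1: the gain of the fitted parameter.* By Assumption 3, we may cut $I$ into thirds, use $\theta_{j+1}$ on the middle third $J'$, and keep $\hat\theta_I$ on the other two. This changes the penalty by $O(\log n)$, so optimality gives $-\Gamma_{J'}(\hat\theta_I)\le C\log n$. Proposition 1(i) and (ii) yield $R_{J'}(\hat\theta_I)\prec1$ and $\sqrt n\|h\|\prec1$. Insert the first bound of (3.3) in (3.6). With $R=R_J(\hat\theta_I)$,
$$\Gamma_I(\hat\theta_I)\le-cR^2+O_\prec(TR/y+Ty)\prec T^2/y^2\le T^2n^{-4\eta}.\tag{3.10}$$

*Step 2: a better parameter.* Put $\alpha=1-4n^{-a}$ and $x=Tn^{-\beta-2\eta}$. Then $x\to0$, because $2/\nu_j<1/2\le2\beta$. Let $\theta^*$ have mean $\mu_{j+1}$, variance $\sigma_{j+1}^2$ and polynomials
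$$\Phi^*(z)=\Phi_{j+1}(z)\big(1-\{\alpha+x(1-\alpha)\}z\big),\qquad \Theta^*(z)=\Theta_{j+1}(z)(1-\alpha z).$$
For large $n$ the two new reciprocal zeros lie in $(0,1-2n^{-a}]$. So $\theta^*\in\mathcal P_n(p_{j+1}+1,q_{j+1}+1)$, and these orders are allowed by Assumption 3. For this parameter,
$$h=-x\gamma\,\Pi_{j+1},\qquad g=-x\,\gamma*f,\qquad\text{where }\gamma(z)=\frac{(1-\alpha)z}{1-\alpha z}.$$
The coefficients of $\gamma$ are nonnegative and sum to one, and $\|\gamma\|\le2n^{-a/2}$. Thus $\sqrt n\|h\|\le Cxn^\beta$. Since $\bar f$ vanishes on $J$, we have $|(\gamma*\bar f)_t|\le C\alpha^{t-\tau_j}$ there. By (3.2), $\|g\|_J\le Cxn^{a/2}\le Cxn^\beta$. Lemma 4(i) of the Appendix gives $\|h*\tilde Y\|_J\prec\sqrt n\|h\|$, so
$$R_J(\theta^*)\prec xn^\beta=Tn^{-2\eta}.$$
By Proposition 1, $\Gamma_J(\theta^*)$ and the remainders at both ends of $J$ are $O_\prec(T^2n^{-4\eta})$.

It remains to evaluate the leading terms at the two ends. By (3.2),
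$$-\langle f,g\rangle_W=x\big(\langle\bar f,\gamma*\bar f\rangle_W+O(1)\big).$$
On $S_j$, $\bar f$ equals $F=\Pi_{j+1}(1)(\mu_j-\mu_{j+1})\ne0$. Since $n\alpha^{cn}\to0$, the interval $W=(\hat\tau_j,\tau_j]$ gives $x(F^2|W|+O(1))$.

Now take the interval between $\tau_{j+1}$ and $\hat\tau_{j+1}$. If it lies in $J$, then $\bar f=0$ on it and it gives $O(x)$. Otherwise it lies in $I\cap S_{j+2}$. There $\gamma*\bar f$ is a nonnegative multiple of $\bar f$, up to $O(\alpha^{cn})$, so the interval gives at least $-Cx$.

Combining these estimates with (3.9),
$$\Gamma_I(\theta^*)\ge cxTn^{\beta-\eta}-O_\prec(T^2n^{-4\eta})\ge cT^2n^{-3\eta}.$$
Optimality requires $\Gamma_I(\theta^*)\le\Gamma_I(\hat\theta_I)+C\log n$, which contradicts (3.10). Since $\hat m\ge m_o$ eventually, $\hat m>m_o$ for all large $n$ satisfying (3.9). □

**Remark 1.** Theorem 3 concerns shrinking or zero margins. Its threshold decreases to four as $a\downarrow0$, and it does not say that eight moments are needed when the margin is fixed.

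**Remark 2.** Criticality is not symmetric in time. In (2.1), the beginning of each piece is the same for all $n$, whereas its end runs through the whole series as $n$ grows. Only the end can repeatedly meet the largest innovations.

## 4. Applications

### 4.1. Independent observations

Let there be one break, with $X_{i,j}=\mu_j+Z_{i,j}$. Suppose that $Z_{i,j}/\sigma_j$ has the Student distribution with $\nu>4$ degrees of freedom, scaled to variance one. Then $\nu_j=\nu$ and $\chi_1=\sigma_1^2/\sigma_2^2$. Fit ARMA models with no margin, under Assumptions 2($1/2$) and 3.

If $\mu_1\ne\mu_2$ and $\sigma_1<\sigma_2$, the estimator is strongly consistent for $\nu>8$. For $4<\nu<8$ we have $P(\hat m=1)\to1$, yet almost surely $\hat m\ge2$ infinitely often. For every other kind of break in this family, the estimator is strongly consistent for all $\nu>4$.

### 4.2. ARMA processes

Since $\Pi_{j+1}/\Pi_j$ has constant term one, (2.2) and Parseval's identity give $\chi_j\ge\sigma_j^2/\sigma_{j+1}^2$. Hence, if the innovation variance never increases at a break where the mean changes, more than four moments suffice for strong consistency even with no margin.

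For adjacent AR(1) pieces with coefficients $\phi_j$ and $\phi_{j+1}$, the break is critical exactly when
$$\mu_j\ne\mu_{j+1}\qquad\text{and}\qquad\frac{\sigma_{j+1}^2}{\sigma_j^2}>1+\frac{(\phi_j-\phi_{j+1})^2}{1-\phi_j^2}.$$
Thus a large enough change in the autoregressive coefficient can remove the need for the eighth moment.

## Appendix A: Proofs of propositions and lemmas

Fix $\rho\in(0,1)$ larger than the moduli of all reciprocal zeros of the $\Phi_j$ and $\Theta_j$. Write $Z_t=Z_{t-\tau_{j-1},j}$ for $t\in S_j$.

Almost surely $|Z_{i,j}|=o(|i|^{1/\kappa})$ as $|i|\to\infty$, so the event $\Omega_n=\{\max_{t\le n}|Z_t|\le H\}$ occurs for all large $n$. Let $P_n$ denote probability conditional on $\Omega_n$ and on all $Z_{i,j}$ with $i\le0$. Events with summable $P_n$-probabilities almost surely occur only finitely often. Under $P_n$ the $Z_t$ are independent, and for $t\in S_j$,
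$$|Z_t|\le H,\quad |E_nZ_t|\le CH/n,\quad |E_nZ_t^2-\sigma_j^2|\le CH^2/n,\quad E_nZ_t^4\le C.\tag{A.1}$$

By causality, $\tilde Y=\Xi Z+d$. Here $\Xi$ is a deterministic lower triangular matrix with $|\Xi_{ts}|\le C\rho^{t-s}$, while $d$ depends only on the $Z_{i,j}$ with $i\le0$ and satisfies $\sum|d_t|\le C$. In particular, $\max_t|Y_t|\le CH$ on $\Omega_n$. Invertibility then gives
$$e_t(\theta_j)=Z_t+r_t\quad(t\in S_j),\qquad\sum_{t\in S_j}|r_t|\le CH.\tag{A.2}$$

**Lemma 1.** *Let $U_i$ be iid with mean zero and $E|U_1|^r<\infty$, where $r\ge2$. Then*
$$\Big|\sum_{i\in W}U_i\Big|\prec|W|^{1/2}+n^{1/r}$$
*over intervals $W\subset[1,n]$. The bound is also uniform over the first $O(\log^2n)$ members of any list of such sequences with a common law.*

*Proof.* It suffices to consider $n$ a power of two. Truncation at $n^{1/r+\eta}$ changes one of the first $n$ terms with probability $O(n^{-2\eta})$. It changes the mean of each sum by at most $Cn^{1/r}$. By Bernstein's inequality, a centered truncated sum exceeds $n^{2\eta}(|W|^{1/2}+n^{1/r})$ in modulus with probability at most $2e^{-cn^\eta}$. A union bound and the Borel–Cantelli lemma finish the proof. □

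Call a family of predictable sequences $v=(v_t)_{t\le n}$, with values in a Euclidean space, *regular* if it is a union of at most $n^C$ subfamilies of the following kind. Each is indexed by a deterministic subset of a ball of radius $n^C$ in a space of fixed dimension. On $\Omega_n$, $v$ is bounded by $n^C$ and is $n^C$-Lipschitz in the index. For every fixed $A$, such a family can be approximated within $n^{-A}$ using a deterministic set of polynomially many indices.

**Lemma 2.** *Uniformly over a regular family and over intervals $J$,*
$$\Big|\sum_{t\in J}v_tZ_t\Big|\prec\|v\|_J+H\max_{t\in J}|v_t|+n^{-1}.$$

*Proof.* We use the Rosenthal–Burkholder inequality in Hilbert space [15, Theorem 4.1]. For martingale differences $D_t$ and $r\ge2$, it states that
$$E\Big|\sum D_t\Big|^r\le C_r\Big\{E\Big(\sum E(|D_t|^2\mid\mathcal F_{t-1})\Big)^{r/2}+E\max_t|D_t|^r\Big\},$$
with $C_r$ depending only on $r$.

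Fix $v$, $J$ and a dyadic number $V\in[n^{-1},n^C]$. Set $v_t$ to zero from the first time that the running value of $\|v\|+H\max|v_t|$ on $J$ exceeds $V$. The result is predictable. By (A.1) and the inequality above, its sum against $Z$ has $L^r(P_n)$ norm $O(V)$ for every $r$. It therefore exceeds $n^\eta V$ with probability $O(n^{-r\eta})$. Take $r$ large, and use a union bound over $J$, $V$ and a polynomial approximating set. □

For a fixed integer $D$, let $\mathcal R$ be the class of power series $b=N/Q$, where $N$ and $Q$ are real polynomials satisfying
$$N(0)=0,\qquad\deg N\le D,\qquad Q(z)=\prod_{i=1}^D(1-\alpha_iz),\quad|\alpha_i|\le1 .$$
The next two lemmas hold for every $D$. We normally take $D=3\bar p+1$, so that $h\in\mathcal R$.

The coefficients of $N=bQ$ are $O(\|b\|)$. The first $n$ coefficients of $1/Q$ are sums of at most $(n+1)^D$ monomials of degree at most $n$ in the $\alpha_i$. So, when $\|b\|\le n^C$, the first $n$ coefficients of $b$ are polynomially bounded and polynomially Lipschitz in $(N,\alpha)$. This verifies regularity for each family used below, including $\{u\}$.

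**Lemma 3.** *The following hold for large $n$.*

*(i) For fixed $\eta\in(0,1/4)$ and all $b\in\mathcal R$, $\sum_{k\le n^{1-\eta}}b_k^2\ge cn^{-4D\eta}\|b\|^2$.*

*(ii) If $b\in\mathcal R$ has all $|\alpha_i|\le1/(1+n^{-a})$, then $\sum_k|b_k|\le Cn^{a/2}\|b\|$.*

*(iii) Consider the pairs $(b,G)\in\mathcal R^2$ with $\|b\|,\|G\|\le1$ and a common denominator having at most $k$ conjugate pairs of nonreal $\alpha_i$ with $|\alpha_i|>\rho$. For $0<\varepsilon<1/2$, this set has a $C\varepsilon$-net in $\mathcal R^2$ with at most $Cn^k(\varepsilon^{-1}\log n)^C$ elements.*

*Proof.* Let $\|b\|_{(r)}^2=\sum r^{2k}b_k^2$, the mean of $|b|^2$ on the circle of radius $r$. Suppose that $1/2\le r<1$, $r<r'\le r+1/D$ and $1-r'|\alpha_i|\ge\delta>0$ for all $i$. We claim that
$$\|b\|_{(r')}\le C\{1+(r'-r)/\delta\}^D\|b\|_{(r)}.\tag{A.3}$$
Put $z=r'e^{ix}$ and $z_s=re^{i(x+s(r'-r))}$ for $0\le s\le D$. The $z_s$ are at least $c(r'-r)$ apart and lie within $C(r'-r)$ of $z$. Lagrange interpolation gives $|N(z)|\le C\sum_s|N(z_s)|$. Comparing factors gives $|Q(z_s)|\le C\{1+(r'-r)/\delta\}^D|Q(z)|$. Dividing, and taking $L^2$ norms in $x$, proves (A.3).

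For (i), take $r=1-n^{2\eta-1}$, $r'=1-1/n$ and $\delta=1/n$. The terms with $k>n^{1-\eta}$ contribute at most $e^{-n^\eta}\|b\|^2$ to $\|b\|_{(r)}^2$, and the result follows.

For (ii), take $r=1-1/n$, $r'=1+n^{-a}/2$ and $\delta=n^{-a}/4$, and apply the Cauchy–Schwarz inequality.

For (iii), put $\varrho=1-1/n$. Replace each $\alpha_i$ by a grid point $\alpha_i'$ of the closed unit disc with
$$|\alpha_i-\alpha_i'|\le\varepsilon(1-\varrho|\alpha_i'|),$$
keeping real points real and conjugate pairs conjugate. The region where $1-\varrho|\alpha|$ is of order $2^{-l}$ needs $O(2^l\varepsilon^{-2})$ grid points, and its real part needs $O(\varepsilon^{-1})$. So there are $O(n\varepsilon^{-2})$ choices for each pair outside radius $\rho$, and $O(\varepsilon^{-2}\log n)$ choices for every other $\alpha_i$.

The new denominator $Q'$ satisfies $|Q/Q'-1|\le C\varepsilon$ on $|z|=\varrho$. Hence $\|N/Q'-N/Q\|\le C\varepsilon$, and likewise for $G$. For fixed $Q'$, the pairs lie in a bounded ball of a $2D$-dimensional normed space. That ball has an $\varepsilon$-net of size $(C/\varepsilon)^{2D}$. □

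**Lemma 4.** *(i) Uniformly over $b\in\mathcal R\cup\{\Pi_j\}$ and intervals $W,J\subset[1,n]$,*
$$\|b*\tilde Y\|_W+\|b*(Z\mathbf 1_J)\|_W\prec(|W|^{1/2}+H)\|b\|.$$

*(ii) For a long interval $J=(s,s']\subset S_j$ and $b,G\in\mathcal R$, put*
$$v_t=(b*(Z\mathbf 1_J))_t+G_{t-s},\qquad t\in J.\tag{A.4}$$
*Then $\sqrt n\|b\|+\|G\|\prec\|v\|_J$, uniformly.*

*Proof.* (i) Normalize $\|b\|=1$. The matrix that maps $Z$ to $(b*\Xi Z)\mathbf 1_W$ has Hilbert–Schmidt norm at most $C|W|^{1/2}$ and columns of norm at most $C$. Apply Lemma 2 with these columns as the $v_t$, and note that $\|b*d\|_W\le C$. The second term is treated in the same way.

(ii) Lemma 3(i) and part (i) give
$$\|G\|\prec\Big(\sum_{i\le|J|}G_i^2\Big)^{1/2}\prec\|v\|_J+\sqrt n\|b\|.$$
By homogeneity, it therefore suffices to prove $\sqrt n\prec\|v\|_J$ when $\|b\|=1$ and $\|G\|\le n$.

Fix such $b,G$, the interval $J$, and a small $\eta>0$. With $l=\lceil n^{1-\eta}\rceil$, choose at least $cn^\eta$ disjoint blocks of length $2l$ in $J$. Condition, under $P_n$, on everything before a block. For $t$ in its second half, $v_t$ is a constant plus a linear combination of independent centered variables with bounded kurtosis. Its conditional moments therefore satisfy
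$$Ev_t^2\ge c\sum_{k\le l}b_k^2\ge cn^{-4D\eta},\qquad Ev_t^4\le C(Ev_t^2)^2 .$$
By Minkowski's inequality, the sum $\Sigma$ of $v_t^2$ over this half block has $E\Sigma^2\le C(E\Sigma)^2$. The Paley–Zygmund inequality gives $\Sigma\ge cn^{1-(4D+1)\eta}$ with conditional probability at least $c$. The probability that this fails in every block is at most $e^{-cn^\eta}$. A union bound over $J$ and a polynomial approximating set completes the proof, since $\eta$ is arbitrary. □

*Proof of Proposition 1.* We begin with (ii). Let $J=(s,s']$, $b=h/\Pi_j$ and $Q=(1-z)\Theta\Theta_j\Phi_j$. For $t\in J$ with $t>s+D$, equation (2.1) gives
$$\begin{aligned}Q(B)u_t&=(1-B)\Phi_j(B)\big\{\Theta_j(B)\Phi(B)(Y_t-\mu)-\Theta(B)\Phi_j(B)(Y_t-\mu_j)\big\}\\&=(Qb)(B)Z_t .\end{aligned}$$
Thus $u-b*(Z\mathbf 1_J)$ satisfies the homogeneous recursion with polynomial $Q$ after the first $D$ points of $J$. It follows that
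$$u\text{ has the form (A.4) on }J,\text{ with }b,G\in\mathcal R\text{ having the common denominator }Q.\tag{A.5}$$
Since $\|h\|\le C\|b\|$, Lemma 4(ii) gives $\sqrt n\|h\|\prec R$. Lemma 4(i) and (3.1) then give $\|g\|_J\prec R$.

Put $g'=h*(M-\mu)$, so that $g=g'+(\mu_j-\mu)\Pi_j*1$. Recall that $(\Pi_j*1)_t=\Pi_j(1)+O(\rho^t)$ with $\Pi_j(1)\ne0$.

If $a<1/2$, Lemma 3(ii) gives $|g_t'|\le Cn^{a/2}\|h\|$ for all $t$. Taking norms on $J$ yields
$$|\mu-\mu_j|\le C\big(n^{-1/2}\|g\|_J+n^{a/2}\|h\|\big).$$
The same bound then holds for $|g_t|$, and it implies the first bound in (3.3).

If $a=1/2$, note that $g'$ is a combination, with bounded coefficients, of $m_o+1$ shifted partial sum sequences of $h$. So, with $g_0'=0$,
$$|g_t'-g_{t'}'|\le C|t-t'|^{1/2}\|h\|.$$
Put $l=y^2\sqrt n\in[n^{1/2},n^{3/4}]$. Given $t$ within $L$ of $J$, at least $l/2$ points $t'\in J$ satisfy $t'\ge l$ and $|t-t'|\le3l$. One of them has $|g_{t'}|\le Cl^{-1/2}\|g\|_J$. If $t\ge l$, then $|g_t-g_{t'}|\le Cl^{1/2}\|h\|+C\rho^l$. If $t<l$, then $|g_t'|+|g_{t'}'|\le Cl^{1/2}\|h\|$, and $|\mu-\mu_j|\le C(|g_{t'}|+|g'_{t'}|)$. In both cases
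$$|g_t|\prec l^{-1/2}R+l^{1/2}\|h\|,$$
which is the first bound in (3.3).

Taking $y=1$ gives the second bound. The third follows because $|(h*\tilde Y)_t|\prec H\|h\|$ by Lemma 4(i).

For (i) and (iii), let $\varphi(x)=x-1-\log x$. On any interval $W$,
$$\begin{aligned}-\Gamma_W(\theta)={}&\frac{|W|}2\varphi\Big(\frac{\sigma_j^2}{\sigma^2}\Big)+\frac{\|u\|_W^2}{2\sigma^2}\\&+\frac{\sigma^{-2}-\sigma_j^{-2}}2\sum_{t\in W}\big(e_t(\theta_j)^2-\sigma_j^2\big)+\frac{\langle e(\theta_j),u\rangle_W}{\sigma^2}.\end{aligned}\tag{A.6}$$
Take $W=J$. The first two terms sum to a value between $c(R^2-1)$ and $CR^2$. By (A.2) and Lemmas 1 and 2, the last two are
$$O_\prec\Big(|\sigma^2-\sigma_j^2|(|J|^{1/2}+H^2)+\|u\|_J+H\max_J|u_t|+1\Big).$$
This is $O_\prec(HR+H^2)$ in general. For long $J$ it is $O_\prec(R)$, by (3.3). This proves (i).

Now let $W$ be as in (iii). We have $|\sigma^2-\sigma_j^2|\le CR/\sqrt n$, and $\|e(\theta_j)\|_W\prec\sqrt L$ by Lemma 4(i). Together with (3.3), these show that the first three terms of (A.6) are $O_\prec(\omega_n^2R^2)$. For the fourth, write
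$$\langle e(\theta_j),u\rangle_W=\langle f,g\rangle_W+\langle e(\theta_j),h*\tilde Y\rangle_W+\langle\Pi_j*\tilde Y,g\rangle_W .$$
The middle term is $O_\prec(L\|h\|)=O_\prec(\omega_n^2R)$, by Lemma 4(i) and the Cauchy–Schwarz inequality. Up to $O(\max_W|g_t|)$, the last term is a linear form in $Z$. Its weights are deterministic for given $\theta$ and $W$. They have Euclidean norm at most $C\sqrt L\max_W|g_t|$ and maximum modulus at most $C\max_W|g_t|$. By Lemma 2 and (3.3), the last term is $O_\prec(\omega_nR)$. □

*Proof of Proposition 2.* (i) The coefficients of $\Phi$ and $\Theta$ are bounded. If $\|h\|\to0$, every limit point satisfies $\Phi\Theta_j=\Phi_j\Theta$. By coprimality it has the form $(\Phi_jA,\Theta_jA)$, where $A$ is a polynomial with $A(0)=1$ and degree at most $\min(p-p_j,q-q_j)$. Both assertions follow.

Reciprocal zeros depend continuously on the coefficients. The same argument therefore shows that, for small $\|h\|$, the denominator $Q$ in (A.5) has at most
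$$k=[\min(p-p_j,q-q_j)/2]\le(p+q-p_j-q_j)/4$$
nonreal pairs of reciprocal zeros outside radius $\rho$.

(ii) Let $R\le n^\eta$, with $\eta$ small. By Proposition 1(ii), $\|h\|\to0$ and $\max_J|u_t|\le n^{2\eta-1/4}$. Also $\sigma^2\to\sigma_j^2$, and $\langle r,u\rangle_J\to0$ by (A.2). By the law of the iterated logarithm for $\{Z_{i,j}^2\}_i$ and (A.2), the sum in the third term of (A.6) is $O(\sqrt{n\log\log n})$. So the first and third terms together are at least $-C\log\log n$. It remains to bound
$$\mathcal G(u)=-\frac{2\langle Z,u\rangle_J+\|u\|_J^2}{2\sigma_j^2}.$$

Shift time so that $\tau_{j-1}=0$. We bound $\mathcal G(u)$ over *all* sequences of the form (A.4) on long intervals $J\subset[1,n]$ that are built from $\{Z_{i,j}\}_{i\ge1}$, have a common denominator as just described, and satisfy
$$\|u\|_J\le n^\eta,\qquad\max_J|u_t|\le Cn^{2\eta-1/4}.$$
This class does not involve the other pieces. Replacing $n$ by the next power of two changes only the constants. We may therefore take $n$ to be a power of two and apply the lemmas to a series with a single piece.

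By Lemma 4(ii), $\sqrt n\|b\|+\|G\|\le n^{2\eta}$. Put $y=n^{3\eta-1/4}$, and take $\eta$ so small that $Hy$ and $yn^{2\eta}$ are negative powers of $n$. By Lemma 4(i), $\max_J|b*(Z\mathbf 1_J)|\le y/2$. Hence $|G_i|\le y$ for $i\le|J|$.

After rescaling, Lemma 3(iii) with $\varepsilon=n^{-5\eta}$ gives a deterministic set of at most $n^{k+C_1\eta}$ pairs, where $C_1$ depends only on $D$. One of them, $(b',G')$, satisfies
$$\sqrt n\|b-b'\|+\|G-G'\|\le Cn^{-3\eta}.$$
Define $u'$ by (A.4) from this pair, with each $G'_i$ clipped to $[-y,y]$. Clipping does not increase $|G_i-G_i'|$ for $i\le|J|$. Lemma 4(i), used with $2D$ for $b-b'$, gives
$$\|u-u'\|_J\le n^{-2\eta},\qquad\max_J|u'_t|\le2y.$$
By Lemma 2, $|\langle Z,u-u'\rangle_J|\prec n^{-2\eta}+Hy$. Thus $\mathcal G(u)=\mathcal G(u')+o(1)$, and also $\sum_J|u_t'|^3=o(1)$.

For $|x|\le1/H$, (A.1) and Taylor's formula give
$$\log E_ne^{xZ_t}\le\sigma_j^2x^2/2+C|x|^3+C/n.$$
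Fix $s$ and $(b',G')$. Then $u_t'$ is predictable and does not depend on the right endpoint of $J$. With $x_t=-\sigma_j^{-2}u_t'\mathbf 1\{|u_t'|\le2y\}$, the process
$$\exp\sum_{t=s+1}^{s'}\big(x_tZ_t-\sigma_j^2x_t^2/2-C|x_t|^3-C/n\big),\qquad s\le s'\le n,$$
is a nonnegative $P_n$-supermartingale starting at one. By the maximal inequality, it ever exceeds $n^A$ with probability at most $n^{-A}$. Take $A=k+\mathbf 1\{s>0\}+\zeta/2$, and sum over the net and over $s$. The total is at most $2n^{C_1\eta-\zeta/2}$, which is summable over powers of two when $\eta$ is small. Hence almost surely $\mathcal G(u)\le A\log n+C$ for all large $n$, and (ii) follows. □

*Proof of Proposition 3.* In the geometrically weighted sums below, lags above $\log^2n$ contribute $o(1)$. So Lemma 1 is needed only for smaller lags.

Put $A_i=\sum_{k\ge0}\rho^k|Z_{i-k,j}|$. Then $A_{n_j}=O_p(1)$ and $A_{n_j}\prec n^{1/\nu_j}$. Call $i$ *quiet* if $A_i\le2EA_0$. For $v>1/\nu_j$, Lemma 1 shows that the averages of $A_i$ over intervals in $[\sqrt n,n]$ of length at least $cn^v$ converge uniformly to $EA_0$. For large $n$, every such interval therefore contains a quiet point.

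*To the left of the break.* Write $\Pi_{j+1}/\Pi_j=\sum\psi_kz^k$ and $F=\Pi_{j+1}(1)(\mu_j-\mu_{j+1})$. Define the stationary ergodic sequence
$$\xi_l=\frac12\log\frac{\sigma_{j+1}^2}{\sigma_j^2}+\frac{(F+\sum_k\psi_kZ_{l-k,j})^2}{2\sigma_{j+1}^2}-\frac{Z_{l,j}^2}{2\sigma_j^2}.$$
Since $\theta_j\ne\theta_{j+1}$,
$$E\xi_0=\frac12\varphi\Big(\frac{\sigma_j^2}{\sigma_{j+1}^2}\Big)+\frac{F^2+\sigma_j^2\sum_{k\ge1}\psi_k^2}{2\sigma_{j+1}^2}>0.\tag{A.7}$$
Near the end of $S_j$ the effect of earlier pieces is exponentially small. So, uniformly for $n_j-L\le i<i'\le n_j$,
$$\Delta_j(\tau_{j-1}+i)-\Delta_j(\tau_{j-1}+i')=\sum_{l=i+1}^{i'}\xi_l+o(1).\tag{A.8}$$

Expand the square in $\xi_l$. For each $k\ge1$, the products $Z_{l,j}Z_{l-k,j}$ split into two iid sequences according to the parity of $[l/k]$. They are centered and have all moments of order below $\nu_j$. Apply Lemma 1 to these products and to the linear terms, and telescope the squared terms. This gives
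$$\begin{aligned}\sum_{l=i+1}^{i'}\xi_l={}&(i'-i)E\xi_0+\frac{\chi_j-1}{2\sigma_j^2}\sum_{l=i+1}^{i'}(Z_{l,j}^2-\sigma_j^2)\\&+V_i-V_{i'}+O_\prec\big(\sqrt{i'-i}+n^{1/\nu_j}\big),\end{aligned}\tag{A.9}$$
where
$$V_i=\frac1{2\sigma_{j+1}^2}\sum_{k\ge0}\Big(\sum_{k'>k}\psi_{k'}^2\Big)Z_{i-k,j}^2\in[0,CA_i^2].$$

*To the right of the break.* At time $\tau_j+i$, each of $e(\theta_j)$ and $e(\theta_{j+1})$ differs by at most $C\rho^i(1+A_{n_j})$ from the residual computed from the infinite past of piece $j+1$. With the latter residuals, the increments of $\Delta_j$ form a stationary ergodic sequence that does not depend on $n$. Its mean is positive, by (A.7) with the two pieces exchanged. The ergodic theorem gives, almost surely,
$$\Delta_j(\tau_j+i)\ge ci-C(1+A_{n_j})^2,\qquad\Delta_j^*(\tau_j+i)\ge ci-C\log^2n.\tag{A.10}$$
For the second bound, compare with the point $\tau_j+[\log^2n]$. Beyond that point, the total error from replacing the residuals is $o(1)$.

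These bounds prove (i) and (ii) for $s>\tau_j$. We now treat $s\le\tau_j$.

(i) Take $i'=n_j$ in (A.8). By stationarity and the ergodic theorem in reversed time,
$$\sup_{i<n_j}\sum_{l=i+1}^{n_j}\big(\tfrac12E\xi_0-\xi_l\big)$$
is finite, with a law that does not depend on $n$. Its restriction to $i\ge n_j-L$ is $\prec n^{2/\nu_j}$, by (A.9) and Lemma 1 applied to $Z_{l,j}^2-\sigma_j^2$. This proves (i).

(ii) Let $\chi_j\ge1$ and $1/\nu_j<v<w$. Choose a quiet $i'\in(n_j-n^v,n_j]$. Replacing $Z_{l,j}^2$ by $\min(Z_{l,j}^2,C')$ cannot increase the second term of (A.9). For a large constant $C'$, Lemma 1 then bounds that term below by
$$-\tfrac14(i'-i)E\xi_0-O_\prec(\sqrt{i'-i}).$$
Also $V_i-V_{i'}\ge-C$. Hence $\Delta_j^*(\tau_{j-1}+i)\ge c(n_j-i)-Cn^v$ for $i<i'$. For $i'\le i\le n_j$ this holds because $\Delta_j^*\ge0$. Since $v$ can be arbitrarily close to $1/\nu_j$, (ii) follows.

(iii) Choose $\max(1/\nu_j,2/\nu_j-\eta)<v<v'<2/\nu_j$. Since $E|Z_{1,j}|^{2/v'}=\infty$, the second Borel–Cantelli lemma gives infinitely many $l$ with $Z_{l,j}^2>l^{v'}$.

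For each large such $l$, choose a quiet $i\in[l-l^v,l)$. Also choose $n$ so that $n_j$ is a quiet point of $[l+l^v,l+2l^v]$. This is possible because $n_j$ tends to infinity and changes by at most one when $n$ increases by one. Then $n$ is of order $l$, and $n_j-i\le L$.

For $l\le i'\le n_j$, the sum (A.9) is at most $Cn^v-cn^{v'}$, because $\chi_j<1$ and $V_i-V_{i'}\le C$. By (A.8),
$$\Delta_j^*(s)\ge cn^{v'}\qquad\text{for }\tau_{j-1}+l\le s\le\tau_j.$$
In particular, $\min\Delta_j\le-cn^{v'}$. Since $n_j$ is quiet, (A.10) gives $\Delta_j(s)\ge-C$ for $s>\tau_j$, so the displayed bound extends to these $s$. Finally, $\tau_j-(\tau_{j-1}+l)\ge l^v\ge n^{2/\nu_j-\eta}$ for large $l$. This proves (iii). □
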